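# Higher Derivatives of Composed Control Barrier Functions: Worst-Case Bounds Sharp up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety-critical control at high relative degree differentiates a barrier function several times. In this letter, we ask how large these derivatives must be when one smooth function represents a Boolean combination of $N$ constraints with error $\delta$, and each constraint value moves at a constant rate of at most one. For every specification, we construct a smooth composition whose $k$-th derivative is $O(N^{k/2-1}\ln N/\delta^{k-1})$ for each fixed $k\ge2$. For each $k\ge3$, we prove that some specifications, with exponentially many clauses, force $\Omega(N^{k/2-1}/\delta^{k-1})$ on every smooth approximation. Thus, in the worst case, two derivatives cost a logarithm and each further one costs about $\sqrt N$. For $N$ chains of $r$ integrators, the input demanded by a composed high-order barrier with a common linear gain obeys the same bounds in $N$, with $k=r$.

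## I. INTRODUCTION

Control barrier functions (CBFs) [1] turn a state constraint into an inequality on the control input. When many constraints are linked by AND and OR logic, it is convenient to merge them into one smooth barrier, so that the controller enforces a single inequality. Constraints on position, however, are often controlled through acceleration or jerk. The inequality then contains higher derivatives of the merged barrier [2], [3], and their size determines how much input is needed.

Several methods address Boolean safety specifications. For example, [4] used nonsmooth barriers; [5] used log-sum-exp smoothing for temporal logic; [6] enforced nested counting logic with one inequality per constraint; and [7] built smooth barriers for counting tasks. Molnar and Ames [8] gave a log-sum-exp recursion that turns *any* Boolean specification into one smooth function. They bounded its error but did not study its higher derivatives. For a single maximum or the maximum norm, the trade-off between error and smoothness is governed by powers of $\ln N$ [9], [10]. Convolution with noise [11] applies to any specification, at a price of $\sqrt N$ for each derivative after the first. In Hilbert space, Lipschitz functions can be uniformly approximated by functions with Lipschitz gradient [12], but not always by functions with uniformly continuous second derivative [13].

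In this letter, we ask how smooth a composition of $N$ constraints can be, for arbitrary logic and a prescribed error. We determine the worst-case growth of every derivative up to one factor $\ln N$. For the third derivative at fixed error, the recursion of [8] gives $O(N^2)$ and convolution gives $O(N)$, while a single maximum forces only a power of $\ln N$. We prove that the optimum lies between $c\sqrt N$ and $C\sqrt N\ln N$. We also translate these bounds into bounds on the control input.

Our tools have the following origins. The upper bound combines convolution with the discrete extremal length of Duffin [14] and its duality [15]. Its second-order step can also be obtained from the insertion theorem of [16], in the manner of [17], and we do not claim that step as new. The lower bound uses Lindeberg's replacement method [18]. It is a quantitative counterpart, for Boolean logic and the maximum norm, of the obstruction in [13].

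Section II introduces composed CBFs and states the question. Section III gives the bounds and their consequence for control. Section IV concludes, and the Appendix contains the proofs.

## II. COMPOSED CONTROL BARRIER FUNCTIONS

Consider a smooth control system $\dot x=f(x)+g(x)u$ and a constraint $h(x)\ge0$ of relative degree $r$. For a gain $a>0$, the high-order CBF method [2], [3] defines
$$\psi_0=h,\qquad \psi_j=\dot\psi_{j-1}+a\psi_{j-1},\quad j=1,\dots,r. \tag{1}$$
The input appears only in $\psi_r$. A locally Lipschitz controller that ensures $\psi_r\ge0$ keeps the set $\{\psi_0,\dots,\psi_{r-1}\ge0\}$ forward invariant.

Now take $N\ge2$ constraints $h_i(x)\ge0$, with negations absorbed into the signs of the $h_i$. Any combination of them by AND and OR has the safe set $\{x:\varphi(h_1(x),\dots,h_N(x))\ge0\}$, where $\varphi$ nests minima and maxima. By distributivity,
$$\varphi(y)=\max_{T\in\mathcal T}\,\min_{i\in T}y_i \tag{2}$$
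for a nonempty family $\mathcal T$ of nonempty subsets of $\{1,\dots,N\}$. We call $\varphi$ a *specification*.

**Definition 1.** A *composition rule* is a continuously differentiable $F:\mathbb R^N\to\mathbb R$ whose partial derivatives are nonnegative and sum to one. It has *error* $\delta>0$ for $\varphi$ if
$$\varphi(y)-\delta\le F(y)\le\varphi(y)\qquad\forall y\in\mathbb R^N. \tag{3}$$

A rule gives the CBF candidate $h=F(h_1,\dots,h_N)$. Its Lie derivatives are convex combinations of those of the $h_i$, and $h\ge0$ implies that the specification holds. Every rule satisfies $F(y+c\mathbf 1)=F(y)+c$.

For $F\in C^k$, write $\partial_v^kF(y)=\frac{{\rm d}^k}{{\rm d}t^k}F(y+tv)|_{t=0}$ and define
$$K_k(F)=\sup_{y,\ \|v\|_\infty\le1}|\partial_v^kF(y)|,\qquad K_k^-(F)=\sup_{y,\ \|v\|_\infty\le1}\big(-\partial_v^kF(y)\big). \tag{4}$$
The quantity $K_k^-\le K_k$ measures the part of the derivative that works against safety. The maximum norm means that each constraint has its own rate limit, as for independent agents. It also arises for a scalar state, since $h_i(x)=y_i+v_ix$ gives $h^{(k)}(0)=\partial_v^kF(y)$.

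Below, constants such as $c_k,C_k>0$ depend only on their subscripts.

### A. Motivation: Derivatives of the Log-Sum-Exp Recursion

The recursion of [8] replaces each maximum by $\kappa^{-1}\ln\sum_j{\rm e}^{\kappa y_j}$, and each minimum by the same expression with $-\kappa$. Suppose that there are $M$ levels, and at most $b_\ell$ terms are combined at once on level $\ell$. By [8, Thm. 5], subtracting a constant gives a rule with error $b/\kappa$, where $b=\sum_\ell\ln b_\ell$.

The directional derivatives of log-sum-exp are scaled cumulants of a bounded random variable. Hence the chain rule gives, at error $\delta$,
$$K_k(F)\le C_{k,M}\,(b/\delta)^{k-1}. \tag{5}$$
This is a power of $\ln N$ for specifications of bounded depth and polynomial size. In general, however, (2) has up to $2^N$ terms, and (5) grows like $N^{k-1}$. Next, we determine how much of this growth is unavoidable.

## III. DERIVATIVE BOUNDS FOR ARBITRARY SPECIFICATIONS

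### A. A Smooth Rule for Every Specification

Let $P$ be the convex hull of the indicator vectors of the sets $T\in\mathcal T$, and define
$$E(y)=\min_{\eta\in P}\sum_{i=1}^N\eta_i^2\,{\rm e}^{-\kappa y_i},\qquad G(y)=-\frac1\kappa\ln E(y). \tag{6}$$
Here $E$ is the extremal length of $\mathcal T$ with conductances ${\rm e}^{\kappa y_i}$ [14], [15]. For a single AND or OR, $G$ is the usual log-sum-exp function.

Let $\xi\in[-1,1]^N$ have independent entries with density $p(t)\propto\exp(-1/(1-t^2))$. We propose the rule
$$F(y)=\mathbb E\,G\Big(y+\frac\delta4\,\xi\Big)-\frac\delta2,\qquad \kappa=\frac{4\ln N}{\delta}. \tag{7}$$

**Theorem 1.** *For every specification of $N\ge2$ constraints and every $\delta>0$, function $F$ in (7) is an infinitely differentiable composition rule with error $\delta$. For every $k\ge2$, it satisfies*
$$K_k(F)\le C_k\,\frac{N^{k/2-1}\ln N}{\delta^{k-1}}, \tag{8}$$
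*with $C_2=4$.*

The bound is independent of the depth and length of the Boolean formula. Unlike the recursion of [8], however, (7) is not in closed form, and we do not claim that it can be evaluated efficiently.

### B. A Lower Bound for Every Smooth Approximation

The lower bound needs much less than Definition 1. It uses only the following consequence of (3):
$$\varphi(y)\le0\implies F(y)\le0,\qquad \varphi(y)\ge2\delta\implies F(y)\ge\delta. \tag{9}$$

For integers $k\ge2$ and $d\ge1$, consider two interlaced grids:
$$\begin{aligned}Z_+&=\{z\in\{0,\dots,k\}^d:\ k-z_j\text{ is odd for all }j\},\\ Z_-&=\{z\in\{0,\dots,k\}^d:\ k-z_j\text{ is even for all }j\}.\end{aligned} \tag{10}$$
A function with a small $k$-th derivative cannot separate them.

**Lemma 1.** *Let $Y:\mathbb R^d\to\mathbb R^N$ be an affine map whose matrix has entries in $[-\varepsilon,\varepsilon]$. Suppose that $\varphi\circ Y\ge2\delta$ on $Z_+$ and $\varphi\circ Y\le0$ on $Z_-$. Then every $F\in C^k(\mathbb R^N)$ that satisfies (9) has*
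$$K_k^-(F)\ge\frac{2^{k-1}\delta}{d\,\varepsilon^k}. \tag{11}$$

**Example 1.** Let $\varphi(y)=\min_iy_i$, $k=2$ and $d=\lfloor\log_2N\rfloor$. Let $\nu_1,\dots,\nu_N$ list all vectors in $\{\pm1\}^d$, with repetitions, and set
$$Y_i(z)=2\delta+\frac{2\delta}{d}\,\nu_i^\top(z-\mathbf 1).$$
Then $\varphi\circ Y$ equals $2\delta$ on $Z_+=\{\mathbf 1\}$ and zero on $Z_-=\{0,2\}^d$. Lemma 1 gives $K_2^-(F)\ge d/(2\delta)$. This recovers the known logarithmic obstruction [9], [10], so (8) has the optimal order for $k=2$.

For $k\ge3$, it pays to make $d$ as large as possible. We show that $O(d)$ half-spaces with $\varepsilon=O(\delta/\sqrt d)$ suffice to separate every point of $Z_+$ from every point of $Z_-$. This leads to the main result.

**Theorem 2.** *Let $k\ge3$, and suppose that $d=\lfloor N/(2560\,k\ln(k+1))\rfloor\ge1$. There is a specification $\varphi$ of $N$ constraints, an AND of at most $(k+1)^d$ ORs, such that for every $\delta>0$, every $F\in C^k(\mathbb R^N)$ satisfying (9) has*
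$$K_k(F)\ge K_k^-(F)\ge\frac{d^{\,k/2-1}}{2\cdot4^k\,\delta^{k-1}}\ge c_k\,\frac{N^{k/2-1}}{\delta^{k-1}}. \tag{12}$$
*In particular, this holds for every $C^k$ composition rule with error $\delta$.*

Thus, the exponent of $N$ in (8) is optimal for every $k$. The constants are not optimized. The specification has the form of the obstacle avoidance task in [8, Ex. 2], with many polyhedral obstacles that share $N$ bounding hyperplanes. By (5), any specification of bounded depth that forces (12) needs a long formula.

**Remark 1.** Polynomial growth starts immediately above order two. For $0<\beta\le1$, let $H_\beta$ be the least constant such that
$$|\partial_v^2F(y+tv)-\partial_v^2F(y)|\le H_\beta|t|^\beta\qquad\text{whenever }\|v\|_\infty\le1.$$
Rule (7) has $H_\beta\le(2K_2)^{1-\beta}K_3^\beta=O(N^{\beta/2}\ln N/\delta^{1+\beta})$. Conversely, for $k=3$ the finite difference (19) in the proof of Lemma 1 has magnitude at most $H_\beta\varepsilon^{2+\beta}$. Hence the specification of Theorem 2 forces $H_\beta=\Omega(N^{\beta/2}/\delta^{1+\beta})$.

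The specification in Theorem 2 is obtained by a random choice. A familiar explicit specification also forces polynomial growth, with a smaller exponent.

**Example 2.** Consider $V$ agents with one link constraint per pair, and require that some $q$ agents be pairwise linked. Then $\varphi$ is the maximum, over teams of size $q$, of the smallest link value in the team. Theorem 1 gives a rule with $K_2\le8\ln V/\delta$. We show that for each $k\ge3$ there are arbitrarily large $V$, and suitable $q$, for which every $C^k$ rule with error $\delta$ has
$$K_k^-(F)\ge c_k\,V^{(k-2)/6}/\delta^{k-1}. \tag{13}$$

Let $d$ be a power of two, $W\in\{\pm1\}^{d\times d}$ a Hadamard matrix, and $\varepsilon=2\delta/\sqrt d$. Form $d^2$ groups of agents, indexed by $(i,j)$. Group $(i,j)$ has one agent for each integer pair $(\zeta,s)$ such that $0\le\zeta\le k$, $k-\zeta$ is odd, and $|s|\le kd$. If $j=1$, we also require $s=W_{i1}\zeta$. Add two more agents, $A_+$ and $A_-$, and set $q=d^2+2$. Then $V\le C_kd^3$.

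Two agents labeled $(\zeta,s)$ and $(\zeta',s')$ *conflict* in any of the following cases:

- they are in the same group;
- their groups have the same $j$, and $\zeta\ne\zeta'$;
- their groups are $(i,j-1)$ and $(i,j)$, respectively, and $s'\ne s+W_{ij}\zeta'$.

Define $Y(z)$ by giving conflicting pairs the value $0$. The pair formed by $A_\pm$ and agent $(\zeta,s)$ of group $(i,d)$ gets the value $2\delta\pm\varepsilon((Wz)_i-s)$. All other pairs get $2\delta$.

A conflict-free team of size $q$ contains $A_+$, $A_-$ and one agent from each group. Its labels list a vector $z^*\in Z_+$ and the partial sums of $Wz^*$, and every $z^*\in Z_+$ arises in this way. The smallest link value in this team is $2\delta-\varepsilon\|W(z-z^*)\|_\infty$.

For $z\in Z_+$, the choice $z^*=z$ gives $\varphi(Y(z))\ge2\delta$. For $z\in Z_-$, all entries of $z-z^*$ are odd, so
$$\|W(z-z^*)\|_\infty\ge\frac{\|W(z-z^*)\|_2}{\sqrt d}=\|z-z^*\|_2\ge\sqrt d,$$
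and $\varphi(Y(z))\le0$. Lemma 1 gives $K_k^-(F)\ge d^{k/2-1}/(2\delta^{k-1})$, which proves (13).

### C. Consequences for the Control Input

Consider $N$ agents with dynamics and constraints
$$y_i^{(r)}=u_i,\qquad h_i=y_i, \tag{14}$$
where $r\ge2$. We apply (1) to $h=F(y)$. Call a state *admissible* if $\psi_0,\dots,\psi_{r-1}\ge0$ and $\|y^{(j)}\|_\infty\le1$ for $1\le j\le r-1$. The input that the barrier demands is
$$U(F,a)=\sup_{\text{admissible states}}\ \min\{\|u\|_\infty:\psi_r\ge0\}. \tag{15}$$
The next result shows that neither the lower-order terms in $\psi_r$ nor the choice of gain can offset a large negative derivative.

**Theorem 3.** *For system (14), every $C^r$ composition rule $F$ and every gain $a>0$ satisfy*
$$c_r\,K_r^-(F)\le U(F,a)\le C_{r,a}\max_{1\le k\le r}K_k(F). \tag{16}$$
*Consequently, for fixed $r$, $a$ and $\delta$, every specification has a rule with error $\delta$ and $U=O(N^{r/2-1}\ln N)$. For $r\ge3$ and large $N$, some specification forces $U\ge c_rN^{r/2-1}/\delta^{r-1}$ for all $C^r$ rules with error $\delta$ and all gains. For $r=2$, a single AND forces $U\ge c\ln N/\delta$.*

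In the worst case, the best rule therefore demands inputs of order $\ln N$ under acceleration control. Up to a factor $\ln N$, it demands $\sqrt N$ under jerk control and $N$ under snap control. Each constraint in (14) alone demands an input independent of $N$, so this growth is caused by merging the constraints into one smooth function. The theorem does not restrict controllers that use several inequalities, such as [6].

## IV. CONCLUSION

We determined the worst-case size of every derivative of a composed barrier, measured in the maximum norm, up to one logarithmic factor. Arbitrary logic costs no more than a single AND at second order, apart from a constant, but it can cost a power of $N$ at every higher order. For integrator chains, this cost appears in the control input. It remains open whether the factor $\ln N$ in (8) is needed for $k\ge3$. It is also open whether polynomial growth can occur for specifications of polynomial size that have many levels and shared subexpressions.

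## APPENDIX

**Proof of Theorem 1.** We first bound the error. Inserting into (6) the indicator of a set $T$ that attains (2) gives $E(y)\le N{\rm e}^{-\kappa\varphi(y)}$.

The set $S=\{i:y_i\le\varphi(y)\}$ meets every $T\in\mathcal T$. Thus each $\eta\in P$ has $\sum_{i\in S}\eta_i\ge1$, and hence $\sum_{i\in S}\eta_i^2\ge1/N$. This gives $E(y)\ge{\rm e}^{-\kappa\varphi(y)}/N$, and therefore
$$|G-\varphi|\le\frac{\ln N}{\kappa}=\frac\delta4.$$

By (6), $G$ is nondecreasing in each variable and $G(y+c\mathbf 1)=G(y)+c$. It is therefore 1-Lipschitz in the maximum norm, so the averaging in (7) changes it by at most $\delta/4$. This proves (3). Function $F$ is smooth because $p$, extended by zero, is smooth and compactly supported. It inherits monotonicity and the shift identity from $G$, so it is a composition rule.

Next, we bound the second differences of $G$. Let $\eta$ and $\eta'$ be the minimizers in (6) at $y$ and $y+v$. The numbers $\lambda_i=\eta_i^2{\rm e}^{-\kappa y_i}/E(y)$ form a probability vector. Using $\eta$ as a candidate at $y+v$ gives
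$$E(y+v)\le E(y)\sum_i\lambda_i{\rm e}^{-\kappa v_i}.$$
First-order optimality of $\eta$ on the convex set $P$ gives $E(y)\le\sum_i\eta_i\eta_i'{\rm e}^{-\kappa y_i}$. By the Cauchy–Schwarz inequality,
$$E(y)^2\le\Big(E(y)\sum_i\lambda_i{\rm e}^{\kappa v_i}\Big)E(y+v).$$
Taking logarithms yields
$$-\frac1\kappa\ln\sum_i\lambda_i{\rm e}^{-\kappa v_i}\le G(y+v)-G(y)\le\frac1\kappa\ln\sum_i\lambda_i{\rm e}^{\kappa v_i}.$$
Hoeffding's lemma states that $\ln\sum_i\lambda_i{\rm e}^{\pm\kappa v_i}\le\pm\kappa\lambda^\top v+\kappa^2\|v\|_\infty^2/2$. Hence $|G(y+v)-G(y)-\lambda^\top v|\le\kappa\|v\|_\infty^2/2$. Since $\lambda$ does not depend on $v$, we obtain
$$|G(y+v)-2G(y)+G(y-v)|\le\kappa\|v\|_\infty^2. \tag{17}$$

The remaining $m=k-2$ derivatives are placed on the density $p_N(w)=\prod_ip(w_i)$. We claim that
$$\int|\partial_v^mp_N(w)|\,{\rm d}w\le C_mN^{m/2}\qquad\text{for }\|v\|_\infty\le1. \tag{18}$$
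For $m=0$, the integral is one. For $m\ge1$, put $s_j=p^{(j)}/p$ on $(-1,1)$. Each $s_j$ is a rational function with poles only at $\pm1$, so $s_j(\xi_i)$ has a finite second moment. Its mean is $\int p^{(j)}=0$ for $j\ge1$. The Leibniz rule gives
$$\frac{\partial_v^mp_N(\xi)}{p_N(\xi)}=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\,v^\alpha\prod_{i:\alpha_i>0}s_{\alpha_i}(\xi_i).$$
Group the terms by the support of the multi-index $\alpha$. There are at most $N^m$ groups. Each has at most $2^m$ terms, so its second moment is bounded in terms of $m$ alone. Distinct groups are orthogonal, because an index in only one of the two supports contributes an independent factor with mean zero. The second moment of the sum is thus at most $C_m^2N^m$. Its first absolute moment is the integral in (18), which proves the claim.

Finally, let $\sigma=\delta/4$ and
$$\Phi(y)=\partial_v^m(F+\delta/2)(y)=(-\sigma)^{-m}\int G(y+\sigma w)\,\partial_v^mp_N(w)\,{\rm d}w.$$
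By (17) and (18),
$$|\Phi(y+tv)-2\Phi(y)+\Phi(y-tv)|\le\kappa t^2\sigma^{-m}C_mN^{m/2}.$$
Dividing by $t^2$ and letting $t\to0$ gives (8). For $m=0$, the bound is $K_2(F)\le\kappa$. ∎

**Proof of Lemma 1.** We may assume that $K=K_k^-(F)$ is finite. Let $\zeta_+$ take each value $l\in\{0,\dots,k\}$ with $k-l$ odd with probability $2^{1-k}\binom kl$. Define $\zeta_-$ in the same way with $k-l$ even. For any $\gamma\in C^k(\mathbb R)$,
$$\begin{aligned}2^{k-1}\big(\mathbb E\gamma(\zeta_-)-\mathbb E\gamma(\zeta_+)\big)&=\sum_{l=0}^k(-1)^{k-l}\binom kl\gamma(l)\\&=\int_{[0,1]^k}\gamma^{(k)}(t_1+\dots+t_k)\,{\rm d}t.\end{aligned} \tag{19}$$
If $\gamma$ is $F\circ Y$ as a function of one coordinate, with the others fixed, then $\gamma^{(k)}\ge-K\varepsilon^k$.

Start with a vector $z$ of $d$ independent copies of $\zeta_+$. It lies in $Z_+$, so $\mathbb EF(Y(z))\ge\delta$ by (9). Replace its entries, one at a time, by independent copies of $\zeta_-$. By (19), each replacement lowers the expectation by at most $2^{1-k}K\varepsilon^k$. The final vector lies in $Z_-$, where $F\circ Y\le0$. Hence $\delta\le d\,2^{1-k}K\varepsilon^k$. ∎

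**Proof of Theorem 2.** For $i=1,\dots,N$, choose $\nu_i$ uniformly in $\{\pm1\}^d$ and $\theta_i$ uniformly in $[-5k\sqrt d,5k\sqrt d]$, all independently. Say that $i$ *separates* a pair $(z,z')\in Z_+\times Z_-$ if
$$\nu_i^\top z-\theta_i\ge\sqrt d/4,\qquad \nu_i^\top z'-\theta_i\le0. \tag{20}$$

Fix a pair and put $w=z-z'$. All entries of $w$ are odd, so $\|w\|_2^2\ge d$. The variable $X=\nu_i^\top w$ is symmetric, with $\mathbb EX^2=\|w\|_2^2$ and $\mathbb EX^4\le3\|w\|_2^4$. The Paley–Zygmund inequality gives $\Pr(X^2\ge\|w\|_2^2/4)\ge3/16$. Therefore $\Pr(X\ge\sqrt d/2)\ge3/32$.

Since $\|z'\|_2^2\le k^2d$, Chebyshev's inequality gives $\Pr(|\nu_i^\top z'|>4k\sqrt d)\le1/16$. So, with probability at least $1/32$,
$$\nu_i^\top(z-z')\ge\sqrt d/2\qquad\text{and}\qquad|\nu_i^\top z'|\le4k\sqrt d.$$
On this event, the interval $[\nu_i^\top z',\,\nu_i^\top z'+\sqrt d/4]$ lies in the range of $\theta_i$. It contains $\theta_i$ with probability $1/(40k)$, and then (20) holds. Thus $i$ separates the pair with probability at least $\rho=1/(1280k)$.

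There are at most $(k+1)^{2d}$ pairs. The probability that some pair is separated by no index is at most
$$(k+1)^{2d}(1-\rho)^N<\exp\big(2d\ln(k+1)-\rho N\big)\le1.$$
We may therefore fix $\nu_i$ and $\theta_i$ so that every pair is separated. Define
$$S_{z'}=\{i:\nu_i^\top z'\le\theta_i\},\qquad\varphi(y)=\min_{z'\in Z_-}\ \max_{i\in S_{z'}}y_i. \tag{21}$$
The sets $S_{z'}$ are nonempty, and $\varphi$ does not depend on $\delta$.

Given $\delta$, let $\varepsilon=8\delta/\sqrt d$ and $Y_i(z)=\varepsilon(\nu_i^\top z-\theta_i)$. For $z'\in Z_-$, the clause $S_{z'}$ shows that $\varphi(Y(z'))\le0$. For $z\in Z_+$, every clause contains an index with $Y_i(z)\ge\varepsilon\sqrt d/4=2\delta$, by (20). Hence $\varphi(Y(z))\ge2\delta$, and Lemma 1 gives (12). ∎

**Proof of Theorem 3.** We begin with the upper bound in (16). At an admissible state, $\psi_r\ge\dot\psi_{r-1}$. The right side equals $h^{(r)}$ plus a linear combination of $h^{(1)},\dots,h^{(r-1)}$ with coefficients that depend on $r$ and $a$.

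By the chain rule, each $h^{(l)}$ is a sum of terms $D^kF[y^{(l_1)},\dots,y^{(l_k)}]$ with $l_1+\dots+l_k=l$. The only term that contains the input is $\nabla F^\top u$, in $h^{(r)}$. By polarization, every other term is at most $C_rK_k(F)$ in magnitude. Since $\nabla F^\top\mathbf 1=1$, the input $u=C_{r,a}\max_kK_k(F)\,\mathbf 1$ ensures $\psi_r\ge0$.

For the lower bound, assume that $U=U(F,a)$ is finite. Fix $y$ and $v$ with $\|v\|_\infty\le1$, and put $\gamma(t)=F(y+tv)$, so that $|\gamma'|\le1$. Consider the state with position $y+tv+c\mathbf 1$, velocity $v$, and all higher derivatives zero. There, $h=\gamma(t)+c$ can be given any value, while
$$h^{(l)}=\gamma^{(l)}(t)\quad(1\le l<r),\qquad h^{(r)}=\gamma^{(r)}(t)+\nabla F^\top u.$$
Also, $\psi_j=\sum_{l=0}^j\binom jla^{j-l}h^{(l)}$ and $\nabla F^\top u\le\|u\|_\infty$.

First take $v=-\mathbf 1$ and $h=(r-1)/a$. Then $\gamma'\equiv-1$, and $\psi_j=a^{j-1}(r-1-j)\ge0$ for $j<r$. Since $\psi_r=\nabla F^\top u-a^{r-1}$, we get $U\ge a^{r-1}$.

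For general $v$, take $h=2^r\sum_{l=1}^{r-1}a^{-l}|\gamma^{(l)}(t)|$. This state is admissible, so
$$\gamma^{(r)}(t)\ge-U-2^{r+1}\sum_{l=1}^{r-1}a^{r-l}|\gamma^{(l)}(t)|\qquad\forall t.$$
Let $\Lambda=U^{1/(r-1)}\ge a$, and define $\omega(t)=\Lambda\gamma(t/\Lambda)$ and $B(t)=\max_{1\le l<r}|\omega^{(l)}(t)|$. Then
$$|\omega'|\le1,\qquad\omega^{(r)}\ge-A_r(1+B),\qquad A_r=r2^{r+1}. \tag{22}$$
It suffices to bound $B(0)$ in terms of $r$. Indeed, (22) then gives $\partial_v^rF(y)=U\omega^{(r)}(0)\ge-C_rU$.

We use the following local estimate. If $|\omega'|\le1$ and $\omega^{(r)}\ge-K$ on $[t-\tau,t+\tau]$, with $K\ge0$ and $0<\tau\le1$, then
$$B(t)\le L_r(\tau^{2-r}+K\tau), \tag{23}$$
where $L_r$ depends only on $r$.

To prove (23), set $\chi(s)=\omega(t+\tau s)/\tau$ and $K'=K\tau^{r-1}$. Then $|\chi'|\le1$ and $\chi^{(r)}\ge-K'$ on $[-1,1]$. For $1\le l<r$, the mean value theorem for $l$-th differences shows that every subinterval of length $1/2$ contains a point where $|\chi^{(l)}|\le(4l)^{l-1}$.

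Apply this with $l=r-1$ on $[-1,-\frac12]$ and on $[\frac12,1]$. Since $\chi^{(r-1)}(s)+K's$ is nondecreasing, $|\chi^{(r-1)}|\le C_r(1+K')$ on $[-\frac12,\frac12]$. Integrating from such points for $l=r-2,\dots,1$ gives the same type of bound for each lower derivative. Hence $|\omega^{(l)}(t)|\le C_r(\tau^{1-l}+K\tau^{r-l})$, which implies (23).

Now let $t_0$ maximize $(1-|t|)^rB(t)$ on $[-1,1]$. If the maximum is zero, then $B(0)=0$. Otherwise $|t_0|<1$, and we set
$$\tau=\vartheta(1-|t_0|),\qquad\vartheta=\min\Big\{\frac12,\ \frac1{2^{r+1}A_rL_r}\Big\}.$$
By maximality, $B\le2^rB(t_0)$ on $[t_0-\tau,t_0+\tau]$. By (22), estimate (23) applies with $K=A_r(1+2^rB(t_0))$, and it gives
$$B(t_0)\le L_r\tau^{2-r}+\tfrac12+\tfrac12B(t_0).$$
Therefore $B(0)\le(1-|t_0|)^rB(t_0)\le2L_r\vartheta^{2-r}+1$. This proves (16). The remaining claims follow from Theorem 1, Theorem 2 and Example 1. ∎
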